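\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}
\allowdisplaybreaks

\def\de{{\rm d}}
\def\ii{{\rm i}}
\def\tr{{\rm tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{On the exact rate of the chi squared approximation for test statistics of discretely observed diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the $\phi$-divergence type test statistics of De Gregorio and Iacus for a multidimensional ergodic diffusion observed at $n$ instants with step $\Delta_n$. Their limit law is known to be chi squared. For smooth and rapidly mixing models and smooth $\phi$, we prove that the Kolmogorov distance from the limit is $O(1/(n\Delta_n)+n\Delta_n^2)$. For the Ornstein--Uhlenbeck process this is the exact order along every rapidly increasing design. If the Euler quasi-likelihood is replaced by a Gaussian one whose conditional moments have accuracy $\varepsilon_n$, the bound becomes $O(1/(n\Delta_n)+\Delta_n+n\varepsilon_n^2)$, and none of the three terms can be removed. No condition of Cram\'er type is assumed. The bounds also hold for the quasi-likelihood ratio test and for composite hypotheses.

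Under contiguous alternatives we bound the error in the approximation of the power, and we compute the leading term of the difference between the powers of two tests of the family. This term depends on $\phi$ only through $\phi'''(1)$, and it changes sign with the direction of the alternative.
\end{abstract}

\section{Introduction}

Stochastic differential equations are standard models in finance and in the natural sciences, and they are fitted to data recorded at discrete times. Tests on their parameters are usually calibrated by a chi squared limit. The actual level of such a test differs from the nominal one for two reasons: the time horizon is finite, and the likelihood is replaced by an approximation. This paper determines the size of the resulting error.

Let $X_t$ solve the $d$-dimensional equation $\de X_t=b(\alpha,X_t)\de t+\sigma(\beta,X_t)\de W_t$, with unknown parameter $\theta=(\alpha,\beta)\in\mathbb R^p\times\mathbb R^q$. We observe the process at the times $t_i=i\Delta_n$, $0\le i\le n$, and we wish to test
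$$H_0:\theta=\theta_0\quad\text{versus}\quad H_1:\theta\ne\theta_0.$$
Let $\mathbb H_i(\theta)$ be the negative logarithm of a Gaussian approximation of the $i$-th transition density, and let $\hat\theta_n$ minimize $\sum_i\mathbb H_i(\theta)$. For a convex function $\phi$ with $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$, De Gregorio and Iacus (2013) introduced the statistic
\begin{equation}\label{eq:stat}
T_{\phi,n}=2\sum_{i=1}^n\phi\big(\exp\{\mathbb H_i(\hat\theta_n)-\mathbb H_i(\theta_0)\}\big).
\end{equation}
Their main theorem states that, for the Euler approximation, $T_{\phi,n}$ converges in law to $\chi^2_{p+q}$ under $H_0$ if $n\Delta_n\to\infty$ and $n\Delta_n^2\to0$. They also gave the noncentral limit under contiguous alternatives. Their simulations suggested that the power depends on $\phi$ and that no choice of $\phi$ is uniformly best.

Later work has enlarged the class of statistics and of sampling schemes. Kitagawa and Uchida (2014) and Kawai and Uchida (2020) treated statistics of likelihood ratio, Wald and Rao type, also for composite hypotheses. De Gregorio and Iacus (2018) studied an empirical $L^2$-distance under $n\Delta_n^k\to0$, by means of the contrasts of Kessler (1997). For estimation, S\o rensen (2024) showed that exact martingale estimating functions need no restriction of this kind. Nguyen (2026) treated the exact likelihood for polynomially small $\Delta_n$, and computed the bias caused by approximating it. These are first order results, which do not bound the distance from the limit law.

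Edgeworth expansions are available for continuously observed ergodic diffusions. Kusuoka and Yoshida (2000), Yoshida (2004) and Sakamoto and Yoshida (2004) obtained them under non-degeneracy conditions of Cram\'er or Malliavin type, and Fukasawa (2008) used regeneration in dimension one. For discrete observations, Berry--Esseen bounds are known for drift estimators in particular models, such as the Ornstein--Uhlenbeck process (see Es-Sebaiy and Alazemi, 2023). We know of no earlier rate for $T_{\phi,n}$, or for the quasi-likelihood ratio statistic, in a general diffusion model.

Our main result is that, under $H_0$ and for locally Lipschitz $\phi''$,
\begin{equation}\label{eq:intro}
\sup_x\big|P(T_{\phi,n}\le x)-P(\chi^2_{p+q}\le x)\big|\le C\Big(\frac1{n\Delta_n}+\Delta_n+n\varepsilon_n^2\Big).
\end{equation}
Here $\varepsilon_n$ is the accuracy of the conditional moments used in $\mathbb H_i$. It equals $\Delta_n$ for the Euler scheme, $\Delta_n^k$ for an explicit scheme of order $k$, and $0$ for the exact moments. The right-hand side is the square of the usual Berry--Esseen order, and each of its terms is necessary. For the original statistic the bound reduces to $1/(n\Delta_n)+n\Delta_n^2$. Its smallest order is $n^{-1/3}$, reached for the horizon $n\Delta_n=n^{1/3}$ that De Gregorio and Iacus used in their simulations. A scheme of order two with $\Delta_n=n^{-1/2}$ gives $n^{-1/2}$. The price for \eqref{eq:intro} is that we require infinitely differentiable coefficients and a rate of ergodicity. We treat only the quasi-maximum likelihood estimator, and not the Bayes type one.

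The proof uses several known ideas. The reduction to polynomials in normalized sums, and the cancellation of odd terms on spheres, come from Bhattacharya and Ghosh (1978) and Chandra and Ghosh (1979). Integration by parts on blocks with fixed endpoints comes from Kusuoka and Yoshida (2000). Two further ingredients are needed here. First, we prove that the discretized score is non-degenerate, uniformly in the step, as soon as the Fisher information is invertible. Second, the drift and diffusion scores have a correlation of order $\sqrt{\Delta_n}$. Its contribution is not odd, but we show that it is a quadratic form with zero trace, which also cancels on spheres.

Section \ref{sec:model} gives the notation and the assumptions. Section \ref{sec:prel} defines the quasi-likelihoods and proves a local expansion, from which the main theorems are derived in Section \ref{sec:main}. Section \ref{sec:ex} shows on two examples that the rate is optimal. Composite hypotheses are treated in Section \ref{sec:ext}, and three auxiliary lemmas are proved in the Appendix.

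\section{Notation and assumptions}\label{sec:model}

We consider the equation
\begin{equation}\label{eq:sde}
\de X_t=b(\alpha,X_t)\de t+\sigma(\beta,X_t)\de W_t,\qquad X_0=x_0\in\mathbb R^d,
\end{equation}
where $W$ is a standard Brownian motion in $\mathbb R^m$. The parameter space $\Theta=\Theta_p\times\Theta_q\subset\mathbb R^{p+q}$ is compact and convex, and $\theta_0=(\alpha_0,\beta_0)$ is an interior point. We write $\Delta=\Delta_n\le1$ and $T=n\Delta$, and we suppose that $\Delta\to0$ and $T\to\infty$. All estimates are meant for large $n$, with constants $C$ that do not depend on $n$. We use the following notation.

\begin{itemize}
\item $\Sigma=\sigma\sigma'$, $\Xi=\Sigma^{-1}$ and $\zeta_i=(X_{t_i}-X_{t_{i-1}})/\sqrt\Delta$. The generator of \eqref{eq:sde} is $\mathcal L_\theta$.

\item $\varphi(n)={\rm diag}(T^{-1}{\bf I}_p,n^{-1}{\bf I}_q)$. The true parameter is $\theta_*=(\alpha_*,\beta_*)=\theta_0+\varphi(n)^{1/2}h$, with $h\in\mathbb R^{p+q}$ fixed. Thus $h=0$ is the null hypothesis.

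\item $E_{\theta,x}$ is the expectation for the parameter $\theta$ and the initial point $x$. We put $E_x=E_{\theta_*,x}$ and $E=E_{x_0}$, and $P$ is the probability corresponding to $E$.

\item $O_x(a)$ is a quantity bounded by $Ca(1+|x|)^C$. The symbol $O_t(a)$ has the same meaning for the Fourier variable $t$.

\item $\mathcal C$ is the class of $C^\infty$ functions of $(\theta,x)$, possibly depending on $n$, whose derivatives of each order $j\ge0$ are $O_x(1)$ uniformly in $\theta$. A vector or a matrix belongs to a class if its entries do.

\item Polynomials and linear forms may depend on $n$, but their degrees and coefficients are bounded in $n$.

\item $D$ and $\delta$ are the Malliavin derivative and the divergence, $\|\cdot\|_{k,a}$ is the norm of $\mathbb D^{k,a}$, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\mathbb R_+;\mathbb R^m)$; see Nualart (2006).

\item $\mathfrak n$ is the standard normal density. ${\bf F}_r(\cdot\,;\lambda)$ is the chi squared distribution function with $r$ degrees of freedom and noncentrality $\lambda$, and ${\bf F}_r={\bf F}_r(\cdot\,;0)$.
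\end{itemize}

The following assumptions are in force throughout the paper.

\begin{itemize}
\item[$\mathcal A_1$.] $b,\sigma\in\mathcal C$, and $\partial_xb$, $\partial_x\sigma$ are bounded.

\item[$\mathcal A_2$.] $\inf_{\beta,x}\det\Sigma(\beta,x)>0$.

\item[$\mathcal A_3$.] For $\theta=\theta_0$ there is an invariant probability $\mu_\theta$, and for each $k$ there is $C_k$ such that
$$|E_{\theta,x}f(X_t)-\mu_\theta(f)|\le C_k(1+|x|)^{C_k}(1+t)^{-k},\qquad t\ge0,\ x\in\mathbb R^d,$$
for all Borel $f$ with $|f(y)|\le(1+|y|)^k$. When $h\ne0$, this holds for all $\theta$ in a neighbourhood of $\theta_0$, with the same constants.

\item[$\mathcal A_4$.] If $b(\alpha,\cdot)=b(\alpha_0,\cdot)$ and $\Sigma(\beta,\cdot)=\Sigma(\beta_0,\cdot)$ $\mu_{\theta_0}$-almost everywhere, then $\theta=\theta_0$.

\item[$\mathcal A_5$.] The Fisher information $\mathcal I(\theta)={\rm diag}(\mathcal I_b(\theta),\mathcal I_\sigma(\theta))$ is invertible at $\theta_0$, where
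$$\mathcal I_b^{j,k}(\theta)=\mu_\theta\big(\partial_{\alpha_j}b'\,\Xi\,\partial_{\alpha_k}b\big),\qquad
\mathcal I_\sigma^{j,k}(\theta)=\tfrac12\mu_\theta\big(\tr[\Xi\,\partial_{\beta_j}\Sigma\,\Xi\,\partial_{\beta_k}\Sigma]\big).$$
\end{itemize}

Given $\mathcal A_1$ and $\mathcal A_2$, condition $\mathcal A_3$ holds at $\theta_0$, with an exponential rate, if $x'b(\alpha_0,x)\le C-|x|^2/C$ and $|\sigma(\beta_0,x)|=o(|x|)$. Indeed, $1+|x|^{2k}$ is then a Lyapunov function for every $k$ (Meyn and Tweedie, 1993). We write $\mu=\mu_{\theta_*}$ and $\mathcal I_*=\mathcal I(\theta_*)$. For continuous $f$ of polynomial growth, $E_{\theta,0}f(X_t)$ is continuous in $\theta$, so $\mathcal A_3$ gives $\mu(f)\to\mu_{\theta_0}(f)$. In particular $\mathcal I_*\to\mathcal I(\theta_0)$.

We also use some standard facts (Kusuoka and Stroock, 1984; Nualart, 2006). Under $\mathcal A_1$, the solution started at $x$ is smooth in $(\theta,x)$ and in the Malliavin sense, and all the $L^a$ norms of these derivatives are $O_x(1)$ on bounded time intervals. If $\mathcal A_2$ holds too, then $\Xi,\Sigma^{1/2}\in\mathcal C$. Moreover, for $t>0$, the vector $X_t$ then has an almost surely invertible Malliavin matrix, and its law has full support.

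\section{Preliminary results}\label{sec:prel}

We work with a general Gaussian quasi-likelihood. Let $B(\theta,x)$ be a vector and $V(\theta,x)$ a symmetric positive definite matrix such that
\begin{equation}\label{eq:BV}
B-b\in\Delta\,\mathcal C,\qquad V-\Sigma\in\Delta\,\mathcal C,\qquad V^{-1}\in\mathcal C.
\end{equation}
With $\bar z=z-\sqrt\Delta B(\theta,x)$, put
\begin{equation}\label{eq:H}
H(\theta,x,z)=\tfrac12\big\{\log\det V(\theta,x)+\bar z'V^{-1}(\theta,x)\bar z\big\},\qquad
\mathbb H_i(\theta)=H(\theta,X_{t_{i-1}},\zeta_i).
\end{equation}
The estimator $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)$ is any measurable minimizer of $\sum_i\mathbb H_i$ on $\Theta$. We say that the quasi-likelihood has \emph{accuracy} $\varepsilon_n$ if, with $\bar\zeta=\zeta_1-\sqrt\Delta B(\theta,x)$,
\begin{equation}\label{eq:acc}
|E_{\theta,x}\bar\zeta|+|E_{\theta,x}\bar\zeta\bar\zeta'-V(\theta,x)|=O_x(\varepsilon_n)\quad\text{uniformly in }\theta.
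\end{equation}
The Euler choice $B=b$, $V=\Sigma$ has accuracy $\Delta$. Lemma \ref{lem:schemes} gives choices with accuracy $\Delta^k$ and $0$. From now on we suppose that
$$\rho=\rho_n:=\Big(\frac1T+\Delta+n\varepsilon_n^2\Big)^{1/2}\longrightarrow0.$$
For the Euler choice this is the rapidly increasing design $n\Delta^2\to0$. Note that $n^{-1/2}=\sqrt{\Delta/T}\le\rho^2$.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(\rho^k)$ for every $k$. As in Erd\H os, Knowles and Yau (2013), we write $A=O_\prec(a)$ if, for every $\eta>0$, $|A|\le a\rho^{-\eta}$ w.o.p. A sequence that is bounded in every $L^a$ is $O_\prec(1)$.

Let $\mathcal F$ be the class of polynomials in $z$ with coefficients in $\mathcal C$. For $f\in\mathcal F$ we put $f_i=f(\theta,X_{t_{i-1}},\zeta_i)$ and $\mathsf Ef(\theta,x)=E_xf(\theta,x,\zeta_1)$. We define
$$\mathcal G=\{g\in\sqrt\Delta\,\mathcal F:\ \mathsf Eg\in\Delta\,\mathcal C\},\qquad
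\bar g=\frac{\mu(\mathsf Eg)}{\Delta},\qquad
Y(g)=\sqrt T\Big(\frac1T\sum_{i=1}^ng_i-\bar g\Big).$$
The class $\mathcal G$ is stable under $\partial_\theta$. By Lemma \ref{lem:mom}, it contains $\Delta\mathcal F$, and it contains $\sqrt\Delta f$ whenever $f\in\mathcal F$ is odd in $z$. From \eqref{eq:BV} and \eqref{eq:H} we get
\begin{align}
H&=H^0-\sqrt\Delta\,b'\Xi z+\Delta f^{\rm e}+\Delta^{3/2}f^{\rm o},\qquad H^0=\tfrac12(\log\det\Sigma+z'\Xi z),\label{eq:Hexp}\\
\partial_{\theta_j}H&=\tfrac12\tr\big[\partial_{\theta_j}(V^{-1})(\bar z\bar z'-V)\big]-\sqrt\Delta\,\partial_{\theta_j}B'\,V^{-1}\bar z,\label{eq:score}
\end{align}
where $f^{\rm e},f^{\rm o}\in\mathcal F$ are respectively even and odd in $z$. Together with Lemma \ref{lem:mom}, these formulas give
\begin{align}
\mathsf EH(\theta)&\in\tfrac12\big\{\log\det\Sigma(\beta)+\tr[\Xi(\beta)\Sigma(\beta_*)]\big\}+\Delta\,\mathcal C,\label{eq:m1}\\
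\mathsf E\,\partial_\alpha H(\alpha,\beta_*)&\in\Delta\,\partial_\alpha b(\alpha)'\,\Xi(\beta_*)\{b(\alpha)-b(\alpha_*)\}+\Delta^2\mathcal C.\label{eq:m2}
\end{align}

Let $\nabla=(\partial_\alpha,\sqrt\Delta\,\partial_\beta)$, so that $\varphi(n)^{1/2}\partial_\theta=T^{-1/2}\nabla$. By \eqref{eq:Hexp}, $\nabla H\in\sqrt\Delta\,\mathcal F$ and $\nabla^jH\in\mathcal G$ for $j\ge2$. The score $\psi=\nabla H(\theta_*)$ satisfies
\begin{equation}\label{eq:psi}
\psi\in\sqrt\Delta\,\psi^0+\Delta\psi^1+\Delta^{3/2}\mathcal F,\qquad
\psi^0=\big(-\partial_\alpha b'\,\Xi z,\ \tfrac12\tr[\partial_\beta\Xi\,(zz'-\Sigma)]\big),
\end{equation}
where each component of $\psi^1\in\mathcal F$ has parity in $z$ opposite to that of the same component of $\psi^0$. By \eqref{eq:m1} and \eqref{eq:m2}, $\mathsf E\psi\in\Delta^{3/2}\mathcal C$. Hence $\psi\in\mathcal G$, and we put $Z=Y(\psi)$.

We group the observations into blocks of $\ell=\lceil1/\Delta\rceil$ steps. Let $\tau=\ell\Delta$ and $N=\lfloor n/\ell\rfloor$, so that $\tau\to1$ and $N/T\to1$. The $k$-th block is the interval $[(k-1)\tau,k\tau]$, and $U_k(g)=\sum_{(k-1)\ell<i\le k\ell}g_i$.

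\begin{lemma}\label{lem:block}
Let $g\in\mathcal G$.

(i) For the process started at $x$ and for all $k\ge0$ and $a\ge2$, we have $\|U_1(g)\|_{k,a}=O_x(1)$, uniformly in $\theta$.

(ii) The variable $\sup_\theta|Y(g)|$ is bounded in every $L^a$, and $EY(g)=O(T^{-1/2})$. The function $\bar g$ is bounded and Lipschitz in $\theta$, uniformly in $n$.
\end{lemma}

\begin{proof}
By \eqref{eq:sde} and the continuity of $\delta$, we have $\|\zeta_i\|_{k,a}=O_x(1)$ for $i\le\ell$. Write $g_i=d_i+\mathsf Eg(\theta,X_{t_{i-1}})$. The last term has norm $O_x(\Delta)$, and the $d_i$ are martingale differences with $\|d_i\|_{k,a}=O_x(\sqrt\Delta)$. By Meyer's inequalities, $\|\cdot\|_{k,a}$ is equivalent to $\|(1-\mathsf L)^{k/2}\cdot\|_{L^a}$, where $\mathsf L$ is the Ornstein--Uhlenbeck operator. This operator commutes with conditional expectations with respect to the Brownian filtration. So the $(1-\mathsf L)^{k/2}d_i$ are again martingale differences, and Burkholder's inequality gives (i).

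The variable $U_1(g)-\tau\bar g$ is centred when $X_0$ has law $\mu$. Thus Lemma \ref{lem:markov}(i) gives the moment bounds and the bound on $EY(g)$ for each fixed $\theta$, with uniform constants. It applies to $\partial_\theta g$ as well, so Sobolev's inequality controls the supremum. The last claim follows from $\mathsf Eg\in\Delta\,\mathcal C$.
\end{proof}

Each coordinate of $\theta$ is either of drift type or of diffusion type. A matrix whose rows and columns are indexed by such coordinates is called \emph{pure} if the entries joining different types vanish. It is called \emph{mixed} if the entries joining equal types vanish. Thus $\mathcal I_*$ is pure, and the product of a pure and a mixed matrix is mixed. A mixed matrix with the same row and column indices has zero trace.

\begin{lemma}\label{lem:info}
We have $\sqrt T\,\bar\psi=O(\rho)$. Each of the matrices $\overline{\nabla^2H}(\theta_*)$, $\overline{\psi\psi'}$ and $EZZ'$ has the form $\mathcal I_*+\rho M+O(\rho^2)$ for some bounded mixed matrix $M$.
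\end{lemma}

\begin{proof}
By \eqref{eq:acc} and \eqref{eq:score}, and since $\partial_\alpha V\in\Delta\,\mathcal C$, we have $\mathsf E\psi=O_x(\sqrt\Delta\,\varepsilon_n)$. Hence $\sqrt T\bar\psi=O(\sqrt n\,\varepsilon_n)$.

Differentiating \eqref{eq:m1} and \eqref{eq:m2}, we see that the diagonal blocks of $\overline{\nabla^2H}(\theta_*)$ equal those of $\mathcal I_*$ up to $O(\Delta)$, and that the other blocks are $O(\sqrt\Delta)$. The same holds for $\overline{\psi\psi'}$ by \eqref{eq:psi} and Lemma \ref{lem:mom}. Indeed, $\psi^0\psi^{0\prime}$ is even in $z$ on the diagonal blocks and odd on the others, while $\psi^0\psi^{1\prime}$ is odd on the diagonal blocks.

Finally, write
$$Z=T^{-1/2}\sum_i\{\psi_i-\mathsf E\psi(X_{t_{i-1}})\}+T^{-1/2}\sum_i\{\mathsf E\psi(X_{t_{i-1}})-\mu(\mathsf E\psi)\}.$$
The first term is a martingale. By Lemma \ref{lem:block}(ii) for $g=\psi\psi'$, its covariance is $\overline{\psi\psi'}+O(T^{-1}+\varepsilon_n^2)$. By Lemma \ref{lem:markov}(i), the second term has $L^2$ norm $O(\varepsilon_n/\sqrt\Delta)$, and $\varepsilon_n/\sqrt\Delta=\sqrt n\,\varepsilon_n/\sqrt T\le\rho^2$.
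\end{proof}

Fix an integer $L\ge3$. Below, $Y$ denotes a vector that contains $Z$ and consists of finitely many variables $Y(g)$, $g\in\mathcal G$, evaluated at $\theta_*$. A random vector $R$, indexed by $r$ of the coordinates of $\theta$, is a \emph{regular root} with centre $\mathsf m$ if $R=R^\circ+O_\prec(\rho^L)$, where
\begin{equation}\label{eq:root}
R^\circ=\mathsf m+A_0Z+\rho\{A_1Z+P_1(Y)\}+\rho^2P_2(Y).
\end{equation}
Here $\mathsf m$, $A_0$, $A_1$ are deterministic and bounded, $A_0$ is pure with $A_0\mathcal I_*A_0'={\bf I}_r$, $A_1$ is mixed, and $P_1,P_2$ are polynomials. When $h=0$ we also require that $\mathsf m=0$ and that $P_1$ is even. We put
\begin{equation}\label{eq:QS}
y_i=\mathbb H_i(\hat\theta_n)-\mathbb H_i(\theta_0),\qquad Q_n=\sum_{i=1}^ny_i^2,\qquad S_n=-2\sum_{i=1}^ny_i,\qquad w=\varphi(n)^{-1/2}(\hat\theta_n-\theta_0).
\end{equation}
Thus $Q_n$ is an empirical $L^2$-distance as in De Gregorio and Iacus (2018), and $S_n$ is the quasi-likelihood ratio statistic.

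\begin{lemma}\label{lem:exp}
Each of $Q_n$ and $S_n$ is w.o.p.\ equal to $|R|^2$ for some regular root $R$ with centre $\mathcal I_*^{1/2}h$. Moreover, $w=O_\prec(1)$ and $R=(\mathcal I_*^{1/2}+O_\prec(\rho))w$.
\end{lemma}

\begin{proof}
We first prove that $|\hat\theta_n-\theta_0|\le\eta$ w.o.p.\ for each $\eta>0$, in the two usual stages (Kessler, 1997; Yoshida, 2011). Apply Lemma \ref{lem:block}(ii) to $\Delta H$ and use \eqref{eq:m1}. Uniformly in $\theta$,
$$n^{-1}\sum_i\mathbb H_i(\theta)=\tfrac12\mu_{\theta_0}\big(\log\det\Sigma(\beta)+\tr[\Xi(\beta)\Sigma(\beta_0)]\big)+o(1)+O_\prec(\rho).$$
By $\mathcal A_4$ the limit has its only minimum at $\beta_0$, which proves the claim for $\hat\beta_n$. Next take $g=H(\alpha,\beta)-H(\alpha_0,\beta)$, which belongs to $\mathcal G$ by \eqref{eq:Hexp}. Since $\sum_ig_i(\hat\theta_n)\le0$, we have
$$\bar g(\hat\alpha_n,\beta_*)\le C|\hat\beta_n-\beta_*|+O_\prec(\rho).$$
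By \eqref{eq:m2}, $\bar g(\alpha,\beta_*)$ converges uniformly to $\frac12\mu_{\theta_0}(|\Xi(\beta_0)^{1/2}\{b(\alpha)-b(\alpha_0)\}|^2)$, which vanishes only at $\alpha_0$. This proves the claim for $\hat\alpha_n$.

Put $\theta(v)=\theta_*+\varphi(n)^{1/2}v$ and $u=w-h$, so that $\hat\theta_n=\theta(u)$. Let $J(v)=T^{-1}\sum_i\nabla^2\mathbb H_i(\theta(v))$. By Lemmas \ref{lem:block} and \ref{lem:info}, w.o.p.\ $J(v)$ is uniformly bounded and positive definite while $\theta(v)$ stays in a small fixed ball around $\theta_0$. Since $\hat\theta_n$ is w.o.p.\ an interior minimum,
\begin{equation}\label{eq:u}
u=-\bar J^{-1}(Z+\sqrt T\bar\psi),\qquad\bar J=\int_0^1J(su)\de s.
\end{equation}
In particular $u=O_\prec(1)$. Expand $J$ at $0$ to order $L-1$. The coefficient of order $j$ is $T^{-j/2}(\bar g+T^{-1/2}Y(g))/j!$ with $g=\nabla^{j+2}H(\theta_*)$, and Lemma \ref{lem:block}(ii) bounds the remainder. Therefore
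\begin{equation}\label{eq:J}
\bar J=\overline{\nabla^2H}(\theta_*)+T^{-1/2}\mathsf l(Y,u)+T^{-1}P(Y,u)+O_\prec(T^{-L/2}).
\end{equation}
Here and in the rest of the proof, $\mathsf l$ stands for a linear form and $P$ for a polynomial.

Suppose that $u$ is a polynomial in $Y$ up to $O_\prec(\rho^k)$, for some $k<L$; this is true for $k=0$. Insert this expression in \eqref{eq:J} and expand the inverse in \eqref{eq:u} around $\mathcal I_*$. We obtain the same property with $k+1$. After $L$ steps,
\begin{equation}\label{eq:uexp}
u=-\mathcal I_*^{-1}Z+\rho P(Y)+O_\prec(\rho^L).
\end{equation}

Call a random matrix \emph{regular} if it has the form
$$G_0+\rho G_1+\rho\,\mathsf l(Y,h)+\rho^2P(Y)+O_\prec(\rho^L),$$
where $G_0$ is pure, $G_1$ is mixed, and both are deterministic and bounded. Products of regular matrices are regular. By Taylor's formula, so are the inverse and the square root of a symmetric regular matrix with uniformly positive definite $G_0$. For the square root, note that the solution $M$ of $G_0^{1/2}M+MG_0^{1/2}=G_1$ is mixed. By \eqref{eq:J}, \eqref{eq:uexp} and Lemma \ref{lem:info}, $\bar J$ is regular with $G_0=\mathcal I_*$.

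Now $S_n=w'Gw$ with $G=2\int_0^1(1-s)J(u-sw)\de s$, and this matrix is regular for the same reasons. Likewise $Q_n=w'Gw$ with
$$G=\sum_ia_ia_i',\qquad a_i=T^{-1/2}\int_0^1\nabla\mathbb H_i(\theta(u-sw))\de s.$$
The product of an entry of $\nabla^jH$ and an entry of $\nabla^kH$, $j,k\ge1$, lies in $\Delta\mathcal F\subset\mathcal G$. So Taylor's formula gives
\begin{equation}\label{eq:G}
G=\overline{\psi\psi'}+T^{-1/2}\mathsf l(Y,u,w)+T^{-1}P(Y,u,w)+O_\prec(T^{-L/2}),
\end{equation}
and this matrix is regular too. In both cases $G_0=\mathcal I_*$. We take
$$R=G^{1/2}w=G^{1/2}h-G^{1/2}\bar J^{-1}(Z+\sqrt T\bar\psi).$$
This is of the form \eqref{eq:root} up to $O_\prec(\rho^L)$, with $A_0=-\mathcal I_*^{-1/2}$. If $h=0$, then $P_1(Y)=\mathsf l(Y)Z+\rho^{-1}\sqrt TA_0\bar\psi$, which is even.
\end{proof}

The next lemma takes the place of Cram\'er's condition. For a unit vector $e\in\mathbb R^{p+q}$, let $F_k=(X_{k\tau},U_k(e'\psi))\in\mathbb R^{d+1}$. Denote by $D^{(k)}$ the restriction of $D$ to the $k$-th block. Let $\gamma_k$ be the Gram matrix of $D^{(k)}F_k^1,\dots,D^{(k)}F_k^{d+1}$, and let $\Gamma_k=\det\gamma_k\ge0$.

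\begin{lemma}\label{lem:nondeg}
For every $a>0$, we have $\displaystyle\liminf_{n\to\infty}\ \inf_{|x|\le a,\,|e|=1}E_x\Gamma_1>0$.
\end{lemma}

\begin{proof}
Suppose not. Then, along a subsequence, there are initial points $x_n\to x$ and unit vectors $e_n\to e=(e_\alpha,e_\beta)$ for which $\Gamma_1\to0$ in $L^1$. Let $X^n$ be the corresponding solutions and $U^n=U_1(e_n'\psi)$. In this proof $X$ is the solution with parameter $\theta_0$ and initial point $x$, driven by the same $W$, and $E$ is the expectation with respect to $W$.

A sequence that converges in $L^2$ and is bounded in $\mathbb D^{2,2}$ converges in $\mathbb D^{1,2}$. Hence $X^n_\tau\to X_1$ in $\mathbb D^{1,2}$. Let $\Pi_n$ be the orthogonal projection on the span of the components of $DX_\tau^n$. The determinant $\Gamma_1$ is the product of $\|(1-\Pi_n)DU^n\|^2$ and the Malliavin determinant of $X^n_\tau$. The latter converges in probability to a positive limit, so
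\begin{equation}\label{eq:proj}
(1-\Pi_n)DU^n\to0\quad\text{in probability}.
\end{equation}

Define, at $\theta_0$, the vector $f=-\Xi\,\partial_\alpha b\,e_\alpha$ and the symmetric matrix $A=\frac12\sigma'(e_\beta'\partial_\beta\Xi)\sigma$. Let $\eta_i=(W_{t_i}-W_{t_{i-1}})/\sqrt\Delta$ and $A_i=A(X_{t_{i-1}})$. The normalized increments of $X^n$ equal $\sigma(X_{t_{i-1}})\eta_i+o(1)$ in every $L^a$, uniformly in $i\le\ell$. We use \eqref{eq:psi}, the relation $\mathsf E\psi\in\Delta^{3/2}\mathcal C$ and the orthogonality of martingale differences to get
\begin{equation}\label{eq:Un}
U^n=\mathcal M_1+\sqrt\Delta\sum_{i\le\ell}(\eta_i'A_i\eta_i-\tr A_i)+o_{L^2}(1),\qquad\mathcal M_t=\int_0^t(f'\sigma)(X_s)\de W_s.
\end{equation}

\emph{Step 1: $e_\beta=0$.} Let $k_n(s)=A_i\eta_i$ for $s\in(t_{i-1},t_i]$, $i\le\ell$, and $k_n(s)=0$ for $s>\tau$. Then $\delta(k_n)$ is the second term in \eqref{eq:Un}. This term is asymptotically orthogonal to $\mathcal M_1$, because odd Gaussian moments vanish. Hence
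\begin{equation}\label{eq:dual}
E\langle DU^n,k_n\rangle=E[U^n\delta(k_n)]\to2\int_0^1E\,\tr[A(X_s)^2]\de s.
\end{equation}
The norm $\|k_n\|$ is bounded in every $L^a$, and $E\langle k,k_n\rangle^2\le C\Delta\|k\|^2$ for deterministic $k$. Approximating by random elements with finitely many values, we get $\langle k,k_n\rangle\to0$ in probability for every fixed random $k$. We apply this to the components of $DX_1$ and find that $\Pi_nk_n\to0$ in probability. By \eqref{eq:proj} and uniform integrability, the left-hand side of \eqref{eq:dual} tends to zero. Since $X_s$ has full support, $A\equiv0$. But $e_\beta'\mathcal I_\sigma(\theta_0)e_\beta=2\mu_{\theta_0}(\tr A^2)$, so $e_\beta=0$.

\emph{Step 2: $e_\alpha=0$.} We now have $U^n\to\mathcal M_1$ in $L^2$. By Lemma \ref{lem:block}(i), the convergence holds in $\mathbb D^{1,2}$. By \eqref{eq:proj}, there is a random vector $\lambda$ with $D\mathcal M_1=\lambda'DX_1$. Let $\Phi_t=\partial_xX_t$, which is an invertible matrix, and let $\Psi_t=\partial_x\mathcal M_t$, which is a row vector. For $s\le1$,
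$$D_sX_1=\Phi_1\Phi_s^{-1}\sigma(X_s),\qquad D_s\mathcal M_1=\{f(X_s)'\Phi_s+\Psi_1-\Psi_s\}\Phi_s^{-1}\sigma(X_s).$$
Since $\sigma$ has rank $d$, the continuous semimartingale $f(X_s)'\Phi_s-\Psi_s$ equals $\lambda'\Phi_1-\Psi_1$ for all $s\in[0,1]$. It is thus constant in $s$, so its martingale part and its drift both vanish.

Let $\sigma_j$ be the columns of $\sigma$, and let $\Omega^{k,l}=\partial_{x_k}f^l-\partial_{x_l}f^k$. By It\^o's formula, the martingale part is $\sum_j\int(\sigma_j'\Omega)(X_s)\Phi_s\de W_s^j$. By the full support, $\Omega\equiv0$. So $f$ is the gradient of a function $G$ of polynomial growth. The drift is then $\int(\partial_x\mathcal L_{\theta_0}G)(X_s)'\Phi_s\de s$. Hence $\mathcal L_{\theta_0}G$ equals a constant $c$ on $\mathbb R^d$, and
$$\mathcal M_t=G(X_t)-G(x)-ct\qquad\text{for all }t\ge0.$$
By $\mathcal A_3$, $G(X_t)$ is bounded in $L^2$. Taking expectations gives $c=0$, and then $E\mathcal M_t^2$ is bounded. But $E\mathcal M_t^2/t\to e_\alpha'\mathcal I_b(\theta_0)e_\alpha$ as $t\to\infty$. Hence $e_\alpha=0$, which contradicts $|e|=1$.
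\end{proof}

\begin{lemma}\label{lem:decay}
Let $R^\circ$ be as in \eqref{eq:root}. For every $j$ and all $t\ne0$, we have $|Ee^{\ii t'R^\circ}|\le C_j(|t|^{-j}+\rho^j)$.
\end{lemma}

\begin{proof}
Take $e=A_0't/|A_0't|$; all the bounds below are uniform in $e$. For $k\le N$ let
$$v_k=\sum_{l=1}^{d+1}{\rm cof}(\gamma_k)^{d+1,l}D^{(k)}F_k^l,\qquad\mathcal V_kA=\langle DA,v_k\rangle,$$
where ${\rm cof}$ denotes the matrix of cofactors. By Cramer's rule, $\mathcal V_kX_{k\tau}=0$ and $\mathcal V_kU_k(e'\psi)=\Gamma_k$.

Suppose that $A\in\mathbb D^\infty$ is measurable with respect to $X_{k\tau}$ and the increments of $W$ outside the $k$-th block. Then $\mathcal V_kA=0$. For smooth cylindrical functions of these variables this is the chain rule. The general case follows by density, since $E[G\,\mathcal V_kA]=E[A\,\delta(Gv_k)]$ for all $G\in\mathbb D^\infty$.

The variables $\mathcal V_k^jU_k(g)$ and $\mathcal V_k^j\delta(v_k)$, $j\ge0$, are functions of $X_{(k-1)\tau}$ and of the increments of $W$ in the $k$-th block. So they are annihilated by $\mathcal V_l$ for $l\ne k$. Similarly, the sum over the last incomplete block is annihilated by every $\mathcal V_l$. Conditioning on $X_{(k-1)\tau}$ and using Lemma \ref{lem:block}(i) and $\mathcal A_3$, we see that all these variables are bounded in every $L^a$, uniformly in $k$.

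Put $\mathcal V=T^{-1/2}\sum_k\mathcal V_k$ and $\Lambda=T^{-1/2}\sum_k\delta(v_k)$. Then $\mathcal V$ is a derivation, and $E[\mathcal VA]=E[A\Lambda]$. Let $\mathcal S$ be the algebra of the variables $A\in\mathbb D^\infty$ such that $\mathcal V^jA$ is bounded in every $L^a$, uniformly in $n$, for every $j\ge0$. For $j\ge1$,
$$\mathcal V^jY(g)=T^{-(j+1)/2}\sum_{k\le N}\mathcal V_k^jU_k(g),\qquad\mathcal V^j\Lambda=T^{-(j+1)/2}\sum_{k\le N}\mathcal V_k^j\delta(v_k),$$
and these are bounded by the triangle inequality. For $j=0$ we use Lemma \ref{lem:block}(ii) and the fact that the $\delta(v_k)$ are martingale differences. Hence $Y$, $\Lambda$ and $R^\circ$ belong to $\mathcal S$. Moreover,
$$\gamma:=\frac{\mathcal V(t'R^\circ)}{|t|}\in\frac{|A_0't|}{|t|}\cdot\frac1T\sum_{k\le N}\Gamma_k+\rho\,\mathcal S.$$
A fixed ball has $\mu$-measure at least $1/2$, so $\int E_x\Gamma_1\,\mu(\de x)$ is bounded away from zero by Lemma \ref{lem:nondeg}. By Lemma \ref{lem:markov}(i), there is therefore $c>0$ such that $\gamma\ge2c$ w.o.p.

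Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,c]$ and to $1$ on $[2c,\infty)$. Integrating by parts $j$ times, we get
$$E\big[e^{\ii t'R^\circ}\chi(\gamma)\big]=(\ii|t|)^{-j}E\big[e^{\ii t'R^\circ}G_j\big],\qquad G_0=\chi(\gamma),\quad G_{l+1}=(\Lambda-\mathcal V)(G_l/\gamma).$$
Each $G_l$ is a finite sum of terms $\gamma^{-k}\chi^{(k')}(\gamma)A$ with $A\in\mathcal S$, so it is bounded in $L^1$. Since $E[1-\chi(\gamma)]=O(\rho^j)$, the lemma follows.
\end{proof}

We can now prove the local expansion on which all the theorems rest.

\begin{lemma}\label{lem:local}
Let $R$ be a regular root in $\mathbb R^r$. Put $\tilde R=R^\circ+\rho^L\mathcal N$, where $\mathcal N$ is an independent standard normal vector. Then $\tilde R$ is bounded in every $L^a$, and $\tilde R=R+O_\prec(\rho^L)$. There are polynomials $q_1,q_2$ such that the density of $\tilde R$ is
\begin{equation}\label{eq:local}
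\mathfrak n(s-\mathsf m)\{1+\rho q_1(s)+\rho^2q_2(s)\}+O(\rho^{5/2}),\quad\text{uniformly in }s\in\mathbb R^r.
\end{equation}
If $h=0$, then $q_1$ has mean zero on every sphere centred at the origin.
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{eq:root} and Lemma \ref{lem:block}(ii). Let $R_1=A_1Z+P_1(Y)$, and define $\tilde t$ by placing $A_0't$ in the coordinates of $Z$ and zeros elsewhere, so that $\tilde t'Y=t'A_0Z$. Then
$$Ee^{\ii t'(R^\circ-\mathsf m)}=E\Big[e^{\ii\tilde t'Y}\Big\{1+\ii\rho\,t'R_1+\ii\rho^2t'P_2(Y)-\frac{\rho^2}2(t'R_1)^2\Big\}\Big]+O_t(\rho^3).$$
The expectation on the right is a combination of derivatives of the characteristic function of $Y$, so it can be computed by Lemma \ref{lem:markov}(ii). Let $\mathsf C$ and $\pi_1$ be as in that lemma. Since $\mathsf C=EYY'+O(1/T)$, Lemma \ref{lem:info} gives $\tilde t'\mathsf C\tilde t=t'\{{\bf I}_r+\rho A_0MA_0'+O(\rho^2)\}t$, with $M$ mixed. As $T^{-1/2}\le\rho$, we obtain
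\begin{equation}\label{eq:cf}
Ee^{\ii t'R^\circ}=e^{\ii t'\mathsf m-|t|^2/2}\{1+\rho p_1(\ii t)+\rho^2p_2(\ii t)\}+O_t(\rho^{8/3})
\end{equation}
for some real polynomials $p_1,p_2$. With $\mathcal N_{\mathsf C}\sim N(0,\mathsf C)$, the first of them is
\begin{equation}\label{eq:p1}
p_1(\ii t)=\frac{\pi_1(\ii\tilde t)}{\rho\sqrt T}+\ii t'EP_1(\mathcal N_{\mathsf C}+\ii\mathsf C\tilde t)-t'\big(A_1\mathcal I_*A_0'+\tfrac12A_0MA_0'\big)t.
\end{equation}

The characteristic function of $\tilde R$ has the additional factor $\exp(-\rho^{2L}|t|^2/2)$, so it also satisfies \eqref{eq:cf}. For small $\eta>0$, the integral of the remainder in \eqref{eq:cf} over $|t|\le\rho^{-\eta}$ is $O(\rho^{5/2})$. On $|t|>\rho^{-\eta}$ the main term of \eqref{eq:cf} has a negligible integral. By Lemma \ref{lem:decay}, the integral of $|Ee^{\ii t'\tilde R}|$ over the same region is $O(\rho^{\eta(j-r)}+\rho^{j-Lr})$ for every $j>r$. We take $j$ large, and Fourier inversion gives \eqref{eq:local}.

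Let $h=0$. The first two terms of \eqref{eq:p1} are odd in $t$, because $\pi_1$ is odd and $P_1$ is even. They contribute an odd polynomial to $q_1$. The last term is $-t'M_1t$ with $M_1$ mixed, so $\tr M_1=0$. It contributes $s'M_1s-\tr M_1=s'M_1s$, whose mean on the sphere of radius $a$ is $a^2\tr M_1/r=0$.
\end{proof}

\section{The accuracy of the test statistics}\label{sec:main}

We consider the whole family of De Gregorio and Iacus (2013). Thus $\phi$ is convex and twice continuously differentiable on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. The statistic $T_{\phi,n}$ is defined by \eqref{eq:stat} and \eqref{eq:H}. Let $\omega_\phi$ be the modulus of continuity of $\phi''$ on $[1/2,2]$. The following theorem is our main result.

\begin{theorem}\label{thm:null}
Assume $\mathcal A_1$--$\mathcal A_5$, \eqref{eq:BV}, \eqref{eq:acc} and $\rho_n\to0$. Under $H_0$,
\begin{equation}\label{eq:main}
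\sup_x|P(T_{\phi,n}\le x)-{\bf F}_{p+q}(x)|\le C\Big(\frac1{n\Delta_n}+\Delta_n+n\varepsilon_n^2+\omega_\phi(n^{-1/2})\Big).
\end{equation}
The last term can be omitted if $\phi''$ is locally Lipschitz. The bound also holds for $Q_n$ and $S_n$, without the last term. In particular, for the Euler quasi-likelihood and locally Lipschitz $\phi''$,
\begin{equation}\label{eq:euler}
\sup_x|P(T_{\phi,n}\le x)-{\bf F}_{p+q}(x)|\le C\Big(\frac1{n\Delta_n}+n\Delta_n^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
We allow any $h$ until the last paragraph. Put $r=p+q$ and $\omega_n=n^{-1/2}+\omega_\phi(n^{-1/2})$. Let $R$ be the root of $Q_n$ given by Lemma \ref{lem:exp}, and let $\tilde R$ be as in Lemma \ref{lem:local}.

Since $\nabla H\in\sqrt\Delta\,\mathcal F$, we have $|y_i|\le n^{-1/2}K_i|w|$, where $K=C(1+|x|^2+|z|^2)^C$ and $C$ is a large integer. By Lemma \ref{lem:block}(ii) for $g=\Delta K^3$, we have $n^{-1}\sum_iK_i^3\le C$ w.o.p. By Lemma \ref{lem:exp}, $|w|^2\le CQ_n$ w.o.p. Hence
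$$\sum_i|y_i|^3\le Cn^{-1/2}Q_n^{3/2}=O_\prec(\rho^2),$$
and in particular $\max_i|y_i|\le1/2$ w.o.p. A modulus of continuity satisfies $\omega_\phi(as)\le(1+a)\omega_\phi(s)$. So, for $|y|\le1/2$, Taylor's formula gives
$$|2\phi(e^y)-y^2|\le Cy^2\{|y|+\omega_\phi(2|y|)\}\le C\omega_n\,y^2(1+\sqrt n|y|).$$
Summing over $i$, we get $|T_{\phi,n}-Q_n|\le C\omega_n(Q_n+Q_n^{3/2})$ w.o.p. Since $\sqrt{Q_n}=|\tilde R|+O_\prec(\rho^3)$, it follows that w.o.p.
\begin{equation}\label{eq:sandwich}
\big|\sqrt{T_{\phi,n}}-|\tilde R|\big|\le\eta_n(1+|\tilde R|^2),\qquad\eta_n=C(\omega_n+\rho^{5/2}).
\end{equation}

We have $|\tilde R|\le\rho^{-1/(4r)}$ w.o.p. Therefore \eqref{eq:local} can be integrated over any Borel set, with a uniform error $O(\rho^{9/4})$. The main term of \eqref{eq:local} is bounded by $Ce^{-|s|^2/4}$. For $a\ge0$, the part of the set $\{s:||s|-a|\le\eta_n(1+|s|^2)\}$ that lies in the shell $j\le|s|<j+1$ has volume at most $C\eta_n(1+j)^{r+1}$. Summing over $j$, we find that $\tilde R$ falls in this set with probability $O(\eta_n+\rho^{9/4})$, uniformly in $a$. By \eqref{eq:sandwich}, uniformly in $x$,
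\begin{equation}\label{eq:edge}
P(T_{\phi,n}\le x)=\int_{|s|^2\le x}\mathfrak n(s-\mathsf m)\{1+\rho q_1(s)+\rho^2q_2(s)\}\de s+O(\omega_n+\rho^{9/4}).
\end{equation}
For $Q_n$ and $S_n$, each with its own root, \eqref{eq:sandwich} and \eqref{eq:edge} hold with $\omega_n=0$.

Under $H_0$ we have $\mathsf m=0$, and the term with $q_1$ integrates to zero by Lemma \ref{lem:local}. Since $n^{-1/2}\le\rho^2$, this proves \eqref{eq:main} and the two claims that follow it. For \eqref{eq:euler}, take $\varepsilon_n=\Delta$ and note that $\Delta=T^{-1}\cdot n\Delta^2$.
\end{proof}

The test rejects $H_0$ when $T_{\phi,n}>c$, where $c>0$ is a quantile of $\chi^2_{p+q}$. Theorem \ref{thm:null} bounds the error in its level. We turn to its power $\beta_\phi^n(h)=P(T_{\phi,n}>c)$ at $\theta_*=\theta_0+\varphi(n)^{1/2}h$.

\begin{theorem}\label{thm:power}
Under the assumptions of Theorem \ref{thm:null}, for every fixed $h$ and uniformly in $c$,
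$$\beta_\phi^n(h)=1-{\bf F}_{p+q}\big(c;h'\mathcal I(\theta_*)h\big)+O\big(\rho_n+\omega_\phi(n^{-1/2})\big).$$
The same holds for $Q_n$ and $S_n$, with error $O(\rho_n)$.
\end{theorem}

\begin{proof}
This follows from \eqref{eq:edge}, with $\mathsf m=\mathcal I_*^{1/2}h$.
\end{proof}

The effect of a smooth $\phi$ on the power is of smaller order than this error, but the local expansion allows us to isolate it. For $v\in\mathbb R^{p+q}$, let $\partial_v$ be the derivative at $\theta_0$ in the direction $v$. Define
\begin{align*}
\kappa(v)&=\mu_{\theta_0}\big(\tr[(\Xi\,\partial_v\Sigma)^3]+3\,\partial_vb'\,\Xi\,\partial_v\Sigma\,\Xi\,\partial_vb\big),\\
\mathcal K(h)&=\frac1{6\sqrt c}\int_{|s|^2=c}\kappa\big(\mathcal I(\theta_0)^{-1/2}s\big)\,\mathfrak n\big(s-\mathcal I(\theta_0)^{1/2}h\big)\,\nu(\de s),
\end{align*}
where $\nu$ is the surface measure.

\begin{theorem}\label{thm:compare}
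In addition to the assumptions of Theorem \ref{thm:null}, suppose that $\rho_n\le n^{-\eta}$ for some $\eta>0$. Let $\phi_1,\phi_2$ be four times continuously differentiable near $1$. Then, for every $h$,
$$\sqrt n\,\big\{\beta_{\phi_1}^n(h)-\beta_{\phi_2}^n(h)\big\}\longrightarrow\{\phi_2'''(1)-\phi_1'''(1)\}\,\mathcal K(h).$$
The function $\mathcal K$ is odd. It vanishes identically if and only if $\kappa$ does.
\end{theorem}

\begin{proof}
Choose $L$ so large that $\rho^{L-1}\le n^{-1/2}$, and let $\tilde R$ correspond to $Q_n$. This vector does not depend on $\phi$. We have $2\phi(e^y)=y^2+a_\phi y^3+O(y^4)$ with $a_\phi=1+\phi'''(1)/3$, and $\sum_iy_i^4=O_\prec(1/n)$. By \eqref{eq:psi} and Taylor's formula, $\sqrt n\,y_i=w'\psi_i^0+K_iO_\prec(\rho)$, uniformly in $i$.

For $z=\Sigma^{1/2}\mathcal N$ with $\mathcal N$ standard normal, we have $v'\psi^0=-l'\mathcal N-\frac12(\mathcal N'A\mathcal N-\tr A)$. Here $l=\Xi^{1/2}\partial_vb$ and $A=\Xi^{1/2}\partial_v\Sigma\,\Xi^{1/2}$ are evaluated at $\theta_*$. The third moment of this variable is $-\tr A^3-3l'Al$. We apply Lemmas \ref{lem:block}(ii) and \ref{lem:mom} to the triple products of the components of $\psi^0$, multiplied by $\Delta$. Since $w=\mathcal I_*^{-1/2}\tilde R+O_\prec(\rho)$, we obtain
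$$T_{\phi,n}=|\tilde R|^2-a_\phi n^{-1/2}k_n(\tilde R)+O_\prec(n^{-1/2}\rho),$$
where the deterministic cubic forms $k_n$ converge to $k=\kappa(\mathcal I(\theta_0)^{-1/2}\,\cdot\,)$.

Outside an event of probability $o(n^{-1/2})$, the remainder is at most $n^{-1/2}\rho^{1/2}$ and $|\tilde R|\le n^{1/8}$. On the ball of radius $n^{1/8}$, the function $|s|^2-a_\phi n^{-1/2}k_n(s)$ increases along rays. On the ray through a point $s$ with $|s|^2=c$, it takes the values $c\pm n^{-1/2}\rho^{1/2}$ at the radii
$$\sqrt c+\frac{a_\phi k(s)}{2\sqrt{cn}}+o(n^{-1/2}),$$
uniformly in $s$. By \eqref{eq:local}, the density of $\tilde R$ converges uniformly to $\mathfrak n(s-\mathcal I(\theta_0)^{1/2}h)$. Integration in polar coordinates gives
$$\beta_\phi^n(h)=P(|\tilde R|^2>c)-3a_\phi n^{-1/2}\mathcal K(h)+o(n^{-1/2}),$$
and the limit follows by subtraction.

The function $\mathcal K$ is odd because $k$ is odd. Up to a positive factor, $\mathcal K(h)$ is the Laplace transform of the signed measure $k\,\nu$ at $\mathcal I(\theta_0)^{1/2}h$. So it vanishes identically only if $k$ does.
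\end{proof}

The form $\kappa$ is nonzero, for instance, whenever one coordinate of $\beta$ is a scale factor of $\sigma$. Suppose that $\kappa\not\equiv0$ and $\phi_1'''(1)\ne\phi_2'''(1)$. Since $\mathcal K(0)=0$, the levels of the two tests differ by $o(n^{-1/2})$. If $\mathcal K(h)\ne0$, one test is more powerful at $h$ and the other at $-h$, by an amount of exact order $n^{-1/2}$. The power divergences of Cressie and Read (1984) have $\phi'''(1)=\lambda-1$, so every smooth $\phi$ has such a competitor. In this sense no smooth member of the family is uniformly most powerful, as the simulations of De Gregorio and Iacus (2013) suggested.

\section{Analysis of two examples}\label{sec:ex}

We now show that the first three terms of \eqref{eq:main} are necessary. In this section $H_0$ holds, $\phi''$ is locally Lipschitz, $r=p+q$, and $d_n$ denotes the left-hand side of \eqref{eq:main}. A lower bound for $d_n$ can be read from an expectation.

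\begin{lemma}\label{lem:mean}
Suppose that $n^{-1/2}=o(\rho^2)$ and that $Q_n=\tilde Q_n+O_\prec(\rho^3)$, where $\tilde Q_n$ is bounded in $L^2$. Then $|E\tilde Q_n-r|\le Cd_n+o(\rho^2)$.
\end{lemma}

\begin{proof}
The difference $\tilde Q_n-|\tilde R|^2$ is $O_\prec(\rho^3)$ and is bounded in $L^2$, so its mean is $o(\rho^2)$. We integrate $|s|^2$ against \eqref{eq:local} over the ball of radius $\rho^{-1/(4r+8)}$, and we use \eqref{eq:edge}. This gives
$$E\tilde Q_n-r=\rho^2\int|s|^2q_2\,\mathfrak n\,\de s+o(\rho^2),\qquad d_n=\rho^2\sup_x\Big|\int_{|s|^2\le x}q_2\,\mathfrak n\,\de s\Big|+o(\rho^2).$$
The supremum is a seminorm of $q_2$ on a fixed finite-dimensional space of polynomials. The first integral is a linear functional of $q_2$ that vanishes on the kernel of this seminorm. Hence it is bounded by a constant times the seminorm.
\end{proof}

The first example is the Ornstein--Uhlenbeck model
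\begin{equation}\label{eq:OU}
\de X_t=(\alpha_1-\alpha_2X_t)\de t+\sqrt\beta\,\de W_t,\qquad X_0=0,\quad\theta_0=(0,1,1),
\end{equation}
with $\Theta_q\subset(0,\infty)$. The computation of the term of order $1/T$ is analogous to that of a Bartlett factor for an autoregression (see van Giersbergen, 2009).

\begin{theorem}\label{thm:OU}
Consider the model \eqref{eq:OU} with the Euler quasi-likelihood. For every design with $n\Delta_n\to\infty$ and $n\Delta_n^2\to0$,
$$C^{-1}\Big(\frac1{n\Delta_n}+n\Delta_n^2\Big)\le d_n\le C\Big(\frac1{n\Delta_n}+n\Delta_n^2\Big).$$
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:euler}. Here $\Delta\le\rho^4$, $\sqrt{n\Delta^3}\le\rho^3$ and $n^{-1/2}=T^{-1}\sqrt{n\Delta^2}\le\rho^3$. The exact transition law gives
$$\zeta_i+\sqrt\Delta\,X_{t_{i-1}}=\varsigma\eta_i+O(\Delta^{3/2})X_{t_{i-1}},\qquad\varsigma^2=\frac{1-e^{-2\Delta}}{2\Delta}=1-\Delta+O(\Delta^2),$$
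where $\eta_i$ is standard normal and independent of the past. Put $x_i=(1,\sqrt2X_{t_{i-1}})'$ and
$$\mathsf Z=\frac1{\sqrt n}\sum_ix_i\eta_i,\qquad\mathsf Y=\sqrt T\Big(\frac1n\sum_ix_ix_i'-{\bf I}_2\Big),\qquad\mathsf U=\frac1{\sqrt{2n}}\sum_i(\varsigma^2\eta_i^2-1).$$
W.o.p.\ $\hat\alpha_n$ is the least squares estimator and $\hat\beta_n$ is the mean squared residual. Let $a=({\bf I}_2+T^{-1/2}\mathsf Y)^{-1}\mathsf Z$. Then $\sqrt T(\hat\alpha_{n,1},(1-\hat\alpha_{n,2})/\sqrt2)'=a+O_\prec(\rho^3)$ and $\sqrt{n/2}\,(\hat\beta_n-1)=\mathsf U+O_\prec(\rho^3)$. Substitution in \eqref{eq:H} gives, uniformly in $i$,
$$\sqrt n\,y_i=-x_i'a\,\eta_i-\mathsf U(\eta_i^2-1)/\sqrt2+K_iO_\prec(\rho^3).$$
We square and sum. The averages of $x_ix_i'(\eta_i^2-1)$, of $x_i(\eta_i^3-\eta_i)$ and of $(\eta_i^2-1)^2-2$ are martingale averages, so they are $O_\prec(n^{-1/2})$. Hence $Q_n=\tilde Q_n+O_\prec(\rho^3)$, where
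$$\tilde Q_n=\mathsf U^2+|\mathsf Z|^2-T^{-1/2}\mathsf Z'\mathsf Y\mathsf Z+T^{-1}|\mathsf Y\mathsf Z|^2.$$
The first two terms have the expectations
\begin{align*}
E\mathsf U^2&=\varsigma^4+\frac n2(1-\varsigma^2)^2=1+\frac{n\Delta^2}2+o(\rho^2),\\
E|\mathsf Z|^2&=2-\frac1n\sum_ie^{-2t_{i-1}}=2-\frac1{2T}+o(\rho^2).
\end{align*}

The variables $\mathsf Z$ and $\mathsf Y$ differ from their continuous time versions by $O(\sqrt\Delta)$ in every $L^a$. Using these versions in the last two terms changes $E\tilde Q_n$ by $O(n^{-1/2})$. They are $\mathsf Z_1=W_T/\sqrt T$, $\mathsf Z_2=\sqrt{2/T}\int_0^TX_t\de W_t$ and, by It\^o's formula,
$$\mathsf Y^{1,1}=0,\qquad\mathsf Y^{1,2}=\sqrt2\,\mathsf Z_1-\sqrt{2/T}\,X_T,\qquad\mathsf Y^{2,2}=\sqrt2\,\mathsf Z_2-X_T^2/\sqrt T.$$
By the martingale central limit theorem, $\mathsf Z$ is asymptotically $N(0,{\bf I}_2)$. The last $\sqrt T$ units of time have a negligible effect on $\mathsf Z$, so it is asymptotically independent of $X_T$, whose limit law is $N(0,1/2)$. All joint moments converge. It\^o's formula also gives
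$$\sqrt TE[\mathsf Z_1^2\mathsf Z_2]=\frac{2\sqrt2}T\int_0^TE[W_tX_t]\de t\to2\sqrt2,\qquad\sqrt TE\mathsf Z_2^3=3E[\mathsf Z_2\mathsf Y^{2,2}]\to3\sqrt2.$$
Therefore
\begin{align*}
\sqrt TE[\mathsf Z'\mathsf Y\mathsf Z]&=\sqrt TE[2\sqrt2\,\mathsf Z_1^2\mathsf Z_2+\sqrt2\,\mathsf Z_2^3]-E[2\sqrt2\,\mathsf Z_1\mathsf Z_2X_T+\mathsf Z_2^2X_T^2]\to8+6-\tfrac12,\\
E|\mathsf Y\mathsf Z|^2&=2E[\mathsf Z_1^2\mathsf Z_2^2]+2E|\mathsf Z|^4+o(1)\to18.
\end{align*}
Adding the four terms, we find
$$E\tilde Q_n=3+\frac4T+\frac{n\Delta^2}2+o(\rho^2).$$
Both corrections are positive, so they cannot cancel. Lemma \ref{lem:mean} gives the lower bound.
\end{proof}

The term $\Delta_n$ has a different origin: even when the conditional moments are exact, the increments need not be Gaussian. Let $a(x)=\sqrt{1+x^2}$, and consider the two-dimensional model
\begin{equation}\label{eq:ex2}
\de X_t^{(1)}=(\alpha-X_t^{(1)})\de t+\de W_t^{(1)},\qquad\de X_t^{(2)}=-X_t^{(2)}\de t+\sqrt{\beta a(X_t^{(2)})}\,\de W_t^{(2)},
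\end{equation}
with $\theta_0=(0,1)$ and $\Theta_q\subset(0,\infty)$. It satisfies $\mathcal A_1$--$\mathcal A_5$.

\begin{theorem}
Consider the model \eqref{eq:ex2} with the exact conditional moments. If $\Delta_n\to0$ and $n\Delta_n^5\ge1$, then $C^{-1}\Delta_n\le d_n\le C\Delta_n$.
\end{theorem}

\begin{proof}
Here $\rho^2\sim\Delta$ and $T^{-1/2}\le\rho^4$, and the upper bound is \eqref{eq:main}. Let $J=\overline{\nabla^2H}(\theta_0)$ and $G=\overline{\psi\psi'}$. Since $\mathsf E\psi=0$, we have $EZZ'=G+O(1/T)$. By \eqref{eq:u}, \eqref{eq:J} and \eqref{eq:G}, we can take $\tilde Q_n=Z'J^{-1}GJ^{-1}Z$ in Lemma \ref{lem:mean}. Then $E\tilde Q_n=\tr[(J^{-1}G)^2]+O(1/T)$.

The two components are independent, so $J$ and $G$ are diagonal. The first component is Gaussian, so $G^{1,1}=J^{1,1}$. For the second, the conditional mean does not depend on $\beta$. Let $l=\partial_\beta\log V^{2,2}=1+O_x(\Delta)$ at $\beta=1$, and let $\varkappa(x)$ be the excess kurtosis of the transition from $x$. By \eqref{eq:score}, $J^{2,2}=\mu(l^2)/2$ and $G^{2,2}=\mu(l^2(2+\varkappa))/4$.

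By the backward equation, the cumulants $c_j(t,x)$ of $X_t^{(2)}$ satisfy
$$(\partial_t-\mathcal L)c_2=a(c_1')^2,\qquad(\partial_t-\mathcal L)c_3=3ac_1'c_2',\qquad(\partial_t-\mathcal L)c_4=4ac_1'c_3'+3a(c_2')^2,$$
where $\mathcal L$ is the generator of $X^{(2)}$ and the primes denote derivatives in $x$. Since $c_1=e^{-t}x$, the leading terms of $c_2$, $c_3$, $c_4$ as $t\to0$ are $at$, $\frac32aa't^2$ and $\{2a^2a''+3a(a')^2\}t^3$. The remainders are controlled by \eqref{eq:ito}, so $\varkappa=\Delta\{2a''+3(a')^2/a\}+O_x(\Delta^2)$. Hence
$$E\tilde Q_n=2+\Delta\,\mu\big(2a''+3(a')^2/a\big)+O(\Delta^2).$$
The coefficient of $\Delta$ is positive because $a''>0$. Lemma \ref{lem:mean} completes the proof.
\end{proof}

\section{Extension to composite hypotheses}\label{sec:ext}

Often only some coordinates of $\theta$ are specified, as in Kitagawa and Uchida (2014). Let $\Upsilon$ be the $r\times(p+q)$ matrix that selects these coordinates, and consider the hypothesis $\Upsilon\theta=\Upsilon\theta_0$. The remaining coordinates of $\theta_0$ are unknown. Let $\tilde\theta_n$ minimize $\sum_i\mathbb H_i$ under this constraint. We redefine $T_{\phi,n}$, $y_i$, $Q_n$, $S_n$ and $w$ by putting $\tilde\theta_n$ in place of $\theta_0$ in \eqref{eq:stat} and \eqref{eq:QS}.

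\begin{theorem}
Theorems \ref{thm:null} and \ref{thm:power} hold for these statistics, with $r$ degrees of freedom and with the noncentrality $h'\Upsilon'(\Upsilon\mathcal I(\theta_*)^{-1}\Upsilon')^{-1}\Upsilon h$.
\end{theorem}

\begin{proof}
We keep the notation $u=\varphi(n)^{-1/2}(\hat\theta_n-\theta_*)$, so that $\tilde\theta_n=\theta(u-w)$ and $\Upsilon w=\Upsilon(u+h)$. The constrained parameter set is a product set containing $\theta_0$. So the first part of the proof of Lemma \ref{lem:exp} shows that $|\tilde\theta_n-\theta_0|\le\eta$ w.o.p.\ for each $\eta>0$.

The gradient of $v\mapsto\sum_i\mathbb H_i(\theta(v))$ then vanishes at $u$, and at $u-w$ it lies in the range of $\Upsilon'$. With $\tilde J=\int_0^1J(u-sw)\de s$, the vector $\tilde Jw$ therefore lies in this range. It follows that
$$w=A\Upsilon(u+h),\qquad A=\tilde J^{-1}\Upsilon'(\Upsilon\tilde J^{-1}\Upsilon')^{-1},$$
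and so $w=O_\prec(1)$. The matrix $\tilde J$ has an expansion like \eqref{eq:J} in the variables $(Y,u,w)$. The iteration that led to \eqref{eq:uexp} now gives $w=\mathsf l(Y,h)+\rho P(Y)+O_\prec(\rho^L)$. Thus $\tilde J$ and $A$ are regular matrices.

As in Lemma \ref{lem:exp}, each of $Q_n$ and $S_n$ equals $w'Gw$, where $G$ is regular with leading term $\mathcal I_*$. The matrix $A'GA$ is regular with leading term $(\Upsilon\mathcal I_*^{-1}\Upsilon')^{-1}$. By \eqref{eq:u}, $R=(A'GA)^{1/2}\Upsilon(u+h)$ is a regular root in $\mathbb R^r$, with
$$A_0=-(\Upsilon\mathcal I_*^{-1}\Upsilon')^{-1/2}\Upsilon\mathcal I_*^{-1},\qquad\mathsf m=(\Upsilon\mathcal I_*^{-1}\Upsilon')^{-1/2}\Upsilon h.$$
It satisfies $w'Gw=|R|^2$ and $|w|\le C|R|$ w.o.p. These are the only consequences of Lemma \ref{lem:exp} used in the proofs of Theorems \ref{thm:null} and \ref{thm:power}.
\end{proof}

\section{Appendix}

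The first two lemmas concern a single transition. They rest on the It\^o--Taylor expansion, as in Florens-Zmirou (1989) and Kessler (1997).

\begin{lemma}\label{lem:mom}
Let $f$ be a monomial of degree $k$ on $\mathbb R^d$. If $k$ is odd, then $E_{\theta,x}f(\zeta_1)\in\sqrt\Delta\,\mathcal C$. If $k$ is even, then $E_{\theta,x}f(\zeta_1)$ differs from the mean of $f$ under $N(0,\Sigma(\beta,x))$ by an element of $\Delta\,\mathcal C$.
\end{lemma}

\begin{proof}
Let $f_x=f(\cdot-x)$. Repeated use of It\^o's formula gives
\begin{equation}\label{eq:ito}
E_{\theta,x}f_x(X_\Delta)=\sum_{j=0}^l\frac{\Delta^j}{j!}\mathcal L_\theta^jf_x(x)+\int_0^\Delta\frac{(\Delta-s)^l}{l!}E_{\theta,x}\mathcal L_\theta^{l+1}f_x(X_s)\de s.
\end{equation}
Since the solution is smooth in $(\theta,x)$, the integral belongs to $\Delta^{l+1}\mathcal C$. We have $\mathcal L_\theta^jf_x(x)=0$ for $2j<k$. For $2j=k$, all the derivatives must fall on $f_x$, so $\mathcal L_\theta^jf_x(x)/j!$ is the Gaussian moment. It remains to take $l=\lfloor k/2\rfloor$ and to divide by $\Delta^{k/2}$.
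\end{proof}

\begin{lemma}\label{lem:schemes}
(i) The exact moments $B=\Delta^{-1/2}E_{\theta,x}\zeta_1$ and $V={\rm Cov}_{\theta,x}(\zeta_1)$ satisfy \eqref{eq:BV} and have accuracy $0$.

(ii) Expand these moments by \eqref{eq:ito} up to the power $\Delta^{k-1}$, and write the results as $B^{(k)}$ and $\Sigma^{1/2}({\bf I}_d+M)\Sigma^{1/2}$. Then $B^{(k)}$ and $V^{(k)}=\Sigma^{1/2}({\bf I}_d+M+M^{2k})\Sigma^{1/2}$ satisfy \eqref{eq:BV} and have accuracy $\Delta^k$.
\end{lemma}

\begin{proof}
The accuracies and the first two conditions in \eqref{eq:BV} follow from \eqref{eq:ito}. For the third condition it suffices to show that the smallest eigenvalue of $V$ is at least $C^{-1}(1+|x|)^{-C}$. This holds for $\Sigma$ by $\mathcal A_1$ and $\mathcal A_2$. In case (ii) it follows because $M$ is symmetric and $1+y+y^{2k}$ has a positive minimum on $\mathbb R$.

In case (i), let $M_t(x)=\partial_xE_{\theta,x}X_t$. By $\mathcal A_1$, $M_t={\bf I}_d+O(t)$ uniformly in $(\theta,x)$. It\^o's formula for the martingale $E_{\theta,x}[X_\Delta\mid X_s]$ gives
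$$V=\frac1\Delta\int_0^\Delta E_{\theta,x}\big[(M_{\Delta-s}\Sigma M_{\Delta-s}')(X_s)\big]\de s.$$
The bound now follows from the one for $\Sigma$ and from Jensen's inequality.
\end{proof}

The last lemma concerns sums over blocks. For $k\le N$, let $\xi_k$ be one and the same vector-valued function of $X_{(k-1)\tau}$ and of the increments of $W$ in the $k$-th block. Let $\xi_{N+1}$ be defined in the same way from a possibly different function. Both functions may depend on $n$. We assume that their moments of every order, given the starting point $x$ of the block, are $O_x(1)$, and that $\int E_x\xi_1\,\mu(\de x)=0$. Expansions of the following kind are classical (Nagaev, 1957; G\"otze and Hipp, 1983). We give a proof, by a truncated form of Nagaev's method, because we need a triangular array whose covariance may be singular.

\begin{lemma}\label{lem:markov}
Let $Y=T^{-1/2}\sum_{k=1}^{N+1}\xi_k$.

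(i) $Y$ is bounded in every $L^a$, and $EY=O(T^{-1/2})$.

(ii) There are a positive semidefinite matrix $\mathsf C=EYY'+O(1/T)$ and real polynomials $\pi_1,\pi_2$, with $\pi_1$ odd, such that
$$Ee^{\ii t'Y}-e^{-t'\mathsf Ct/2}\{1+T^{-1/2}\pi_1(\ii t)+T^{-1}\pi_2(\ii t)\}$$
and each of its derivatives in $t$ are $O_t(T^{-4/3})$.
\end{lemma}

\begin{proof}
Let $\mathsf P_0f(x)=E_xf(X_\tau)$. If $f=O_x(1)$, then $\mathcal A_3$ gives
\begin{equation}\label{eq:mix}
\mathsf P_0^jf-\mu(f)=O_x((1+j)^{-k})\quad\text{for every }k.
\end{equation}
So, if $\mu(f)=0$, the equation $(1-\mathsf P_0)g=f$ has the centred solution $g=\sum_j\mathsf P_0^jf=O_x(1)$. Take $f(x)=E_x\xi_1$. Then $\xi_k+g(X_{k\tau})-g(X_{(k-1)\tau})$, $k\le N$, are martingale differences with bounded moments, and (i) follows from Burkholder's inequality.

For (ii), first let $|t|\le T^{1/6}$, and put $z=\ii t/\sqrt T$. Define
$$\mathsf Pf(x)=E_x[e^{z'\xi_1}f(X_\tau)],\qquad\mathsf P_jf(x)=E_x[(z'\xi_1)^jf(X_\tau)]/j!.$$
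Starting from $g_0=\lambda_0=1$, define for $j=1,\dots,4$
$$\lambda_j=\sum_{l=1}^j\mu(\mathsf P_lg_{j-l}),\qquad(1-\mathsf P_0)g_j=\sum_{l=1}^j(\mathsf P_l-\lambda_l)g_{j-l},\qquad\mu(g_j)=0.$$
The $\lambda_j$ and $g_j$ are homogeneous polynomials of degree $j$ in $z$. Their coefficients are real, and are $O(1)$ and $O_x(1)$ respectively. We have $\lambda_1=0$ and
$$2\lambda_2=\int E_x\big[\{z'\xi_1+g_1(X_\tau)-g_1(x)\}^2\big]\mu(\de x).$$
So $N\lambda_2=-t'\mathsf Ct/2$ for a bounded positive semidefinite matrix $\mathsf C$. Put $\lambda=\sum_{j\le4}\lambda_j$ and $g=\sum_{j\le4}g_j$. By construction, $(\mathsf P-\lambda)g=O_x(|z|^5)$. Also $|\lambda|\le1+C|z|^3\le1+C/T$ and $|\mathsf P^jf|\le\mathsf P_0^j|f|$. A telescoping sum gives
\begin{equation}\label{eq:eig}
\mathsf P^Ng(x_0)=\lambda^Ng(x_0)+O(N|z|^5).
\end{equation}

We have $Ee^{\ii t'Y}=\mathsf P^Nf(x_0)$, where $f(x)$ is the mean of $e^{z'\xi_{N+1}}$ when the last block starts at $x$. Let $c=1+c_1+c_2$, where $c_j$ is a homogeneous polynomial of degree $j$ in $z$, to be chosen. Write $f-cg=f_1+f_2+O_x(|z|^3)$, with $f_j$ homogeneous of degree $j$ in $z$. Choose $c_1$ so that $\mu(f_1)=0$, and then $c_2$ so that
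$$\mu(f_2)+\sum_{l\ge0}\mu(\mathsf P_1\mathsf P_0^lf_1)=0.$$
Let $M=\lceil T^{1/20}\rceil$. Expanding $\exp\{z'(\xi_1+\dots+\xi_M)\}$ to first order, we get
$$\mathsf P^M(f-cg)=\mathsf P_0^M(f_1+f_2)+\sum_{j+l=M-1}\mathsf P_0^j\mathsf P_1\mathsf P_0^lf_1+O_x(M^2|z|^3).$$
In each term of the sum, $j$ or $l$ is at least $(M-1)/2$. By \eqref{eq:mix} and the choice of $c$, the explicit terms on the right add up to $O_x(M^{-k})$ for every $k$. We apply $\mathsf P^{N-M}$ and use \eqref{eq:eig}, and obtain
$$Ee^{\ii t'Y}=c\,g(x_0)\lambda^N+O_t(T^{-7/5}).$$
Now
$$N\log\lambda=-t'\mathsf Ct/2+N\lambda_3+N(\lambda_4-\lambda_2^2/2)+O(N|z|^5),$$
and all the terms after the first are bounded. Expanding their exponential gives the stated form, with remainder $O_t(T^{-7/5})$. The term $T^{-1/2}\pi_1(\ii t)=c_1+g_1(x_0)+N\lambda_3$ is odd. For $|t|>T^{1/6}$ the same bound on the remainder is trivial, since then $T^{-7/5}|t|^9\ge1$.

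By (i), every derivative of the remainder is $O_t(1)$. The Landau--Kolmogorov inequality on unit balls then bounds its derivatives of order $j$ by $O_t(T^{-(7/5)(1-j/k)})$, for any $k>j$. For large $k$ this is $O_t(T^{-4/3})$. Finally, we take second derivatives at $t=0$ and use that $\pi_1$ is odd. This gives $EYY'=\mathsf C+O(1/T)$.
\end{proof}

\end{document}
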